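\documentclass{amsart}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,stmaryrd,enumitem}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}

\newcommand{\nat}{\mathbb N}
\newcommand{\iOp}{\mathtt i}
\newcommand{\rOp}{\mathtt r}
\newcommand{\nOp}{\mathtt n}
\newcommand{\neu}{\mathbf n}
\newcommand{\autA}{\mathfrak A}
\newcommand{\autB}{\mathfrak B}
\newcommand{\autE}{\mathfrak E}
\newcommand{\clo}{\mathcal C}
\newcommand{\sem}[1]{\llbracket #1\rrbracket}
\newcommand{\val}{\operatorname{val}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\len}{\operatorname{len}}
\newcommand{\num}{\operatorname{num}}
\newcommand{\row}{\operatorname{row}}
\newcommand{\stopL}{\mathsf{stop}}
\newcommand{\RPRS}{\textsf{RPRS}}
\newcommand{\RGTRS}{\textsf{RGTRS}}

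\begin{document}

\title{Bounded Reachability for Parallel Recursive Systems with Resources}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Lang and Löding proved that bounded reachability between regular sets is
decidable for prefix replacement systems with resource counters, and asked
whether this extends to systems with parallelism. We extend their theorem to
ground tree replacement systems in which every thread has its own counters and
joining threads takes the maximum of their values. For regular sets given by
nondeterministic automata, the problem is 2EXPTIME-complete, and it is
EXPTIME-complete for every fixed number of counters. For the original
sequential model we show that it is PSPACE-complete, with the number of
counters as part of the input. Finally, we prove that the problem is
undecidable if two threads share a single counter.
\end{abstract}

\maketitle

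\section{Introduction}

Prefix replacement on words is a standard model of sequential recursive
programs. Its counterpart on trees is ground tree replacement, where a rule
exchanges one subtree for another. The leaves of a tree can be read as threads,
which may call procedures, create new threads and wait for them. The study of
these systems goes back to Brainerd \cite{Bra69}, and their reachability
relation can be computed with tree automata (see \cite{DT90}).

Quantitative questions for recursive programs are more recent. Lang and Löding
\cite{LL13} added counters to prefix replacement systems. As in the B-automata
of \cite{Col09}, the counters can be incremented and reset but not read. The
\emph{bounded reachability problem} asks for a number $k$ such that every
configuration in a set $A$ can reach a set $B$ with no counter exceeding $k$.
The main theorem of \cite{LL13} states that this is decidable for regular $A$
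and $B$. No complexity bound is given for the whole procedure, and the
extension to parallel systems and to reactive systems is left open.

Reactive systems were treated by Lang \cite{Lan14}, who solved the problem for
pushdown games. Barozzini, Clemente, Colcombet and Parys \cite{BCCP20} later
showed that safe higher-order recursion schemes can be model checked against
alternating B-automata, using the two-way cost automata of \cite{BCKPV14}.
These models have one thread of control. For ground tree replacement, Hague and
Lin \cite{HL16} study counters of a different kind, and they note that to their
knowledge cost functions had not been considered over tree rewrite systems. We
are not aware of later work on this question.

We answer the question about parallelism for ground tree replacement. In our
model every leaf carries its own counter values. New threads inherit them, and
a join takes the maximum. On unary trees this is exactly the model of
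\cite{LL13}. We prove that bounded reachability between regular sets is
decidable, and that it remains so if joins add up values. For joins by maximum,
and sets given by nondeterministic automata, we determine the complexity. The
problem is 2EXPTIME-complete in general and EXPTIME-complete for a fixed number
of counters. For the sequential model of \cite{LL13} it is PSPACE-complete,
however many counters there are. The locality of the counters is essential:
with one counter shared by two threads, the problem is undecidable.

The decision procedure starts with a saturation that turns a system into a cost
automaton on finite trees. From there, decidability alone follows from the work
of Colcombet and Löding \cite{CL08,CL10}. To get explicit bounds we combine
their technique with the game of Bojańczyk \cite{Boj15}. The matching lower
bound needs a new idea. We show that, on trees, unreadable counters can be made
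to store a word of $m$ bits against which the automaton is tested. The PSPACE
algorithm builds on the algebraic approach of Leung and Simon
\cite{Leu91,Sim94}. Abdulla, Krcal and Yi \cite{AKY08} used this approach to
prove decidability for word automata with independent counters, and Kirsten
\cite{Kir05} obtained a PSPACE bound for hierarchical counters. The usual
translation into hierarchical counters is exponential, and so is the size of a
monoid element for independent counters. We avoid both by storing only
polynomially many hierarchical projections of each element.

Section~\ref{sec:model} defines the model, and Section~\ref{sec:prelim}
collects the tools on counters and automata. The decision procedure is given in
Section~\ref{sec:upper} and the lower bound in Section~\ref{sec:lower}.
Section~\ref{sec:words} treats prefix replacement systems and
Section~\ref{sec:shared} shared counters. Section~\ref{sec:conclusion} lists
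some open questions.

\section{Resource Ground Tree Replacement Systems}
\label{sec:model}

Let $\Gamma$ be a set of $d\ge1$ counters. A counter can be incremented
($\iOp$), reset to zero ($\rOp$) or left unchanged ($\nOp$). An
\emph{operation} is an element of $O=\{\rOp,\nOp,\iOp\}^\Gamma$. It acts on
$\nat^\Gamma$ in the obvious way. We write $\neu$ for the operation that
changes nothing. All trees are finite and ranked.

\begin{defi}
A \emph{resource ground tree replacement system} (\RGTRS) is a triple
$(\Sigma,\Delta,\Gamma)$, where $\Sigma$ is a ranked alphabet and $\Delta$ is a
finite set of rules $(u,v,f)$. Here $u$ and $v$ are trees over $\Sigma$, and
$f$ assigns an operation to every leaf of $v$.

A \emph{run} is a finite sequence of rule applications, each of which replaces
one occurrence of a subtree $u$ by $v$. During a run every leaf carries a vector
from $\nat^\Gamma$, which is zero in the first tree. If $x$ is the componentwise
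maximum of the vectors at the leaves of the replaced subtree, then each leaf
$y$ of $v$ receives $f(y)(x)$. All other leaves keep their vectors. The
\emph{cost} of a run is the largest number that occurs at a leaf.
\end{defi}

Write a word $a_1\dots a_l$ as the tree $a_l(\cdots a_1(\bot)\cdots)$. Its
prefixes then become subtrees, and there is always exactly one leaf. In this
way the resource prefix replacement systems (\RPRS) of \cite{LL13} are \RGTRS{}
with the same runs and the same costs.

As an example, take one counter and the rule $g(a,a)\to a$ with operation
$\iOp$. Reducing a tree over $\{g,a\}$ to $a$ costs its height. Now add a rule
$a\to g(b,b)$ that resets the counter at both leaves, and a rule $g(b,b)\to a$
with operation $\nOp$. This detour can be made after every increment, so the
cost drops to at most $1$. If the new rule resets only the left leaf, the right
leaf brings the old value back, and the cost is again the height.

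\subsection{The Bounded Reachability Problem}

\begin{defi}
Let $A$ and $B$ be sets of trees. We write $\cost(t)$ for the least cost of a
run from $t$ to a tree in $B$, and $\cost(t)=\infty$ if there is no such run.
The set $B$ is \emph{boundedly reachable} from $A$ if
$\sup_{t\in A}\cost(t)<\infty$.
\end{defi}

An instance of the bounded reachability problem consists of a system and of
nondeterministic tree automata for $A$ and $B$. For an \RPRS{} these are word
automata. Throughout, $N$ is the size of the instance.

\section{Cost Tree Automata}
\label{sec:prelim}

The \emph{value} $\val(w)$ of a sequence $w\in O^*$ is the largest counter
value reached when $w$ is executed from zero. Equivalently, it is the largest
number of increments of a counter in a factor that does not reset this counter.
Hence reversing a sequence does not change its value.

\begin{defi}[see \cite{CL10}]
A \emph{cost tree automaton} $\autA$ has a finite set $Q$ of states, a set
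$F\subseteq Q$ of root states, and transitions $(q,o,a,q_1,\dots,q_k)$, where
$o\in O$ and $a$ has rank $k$. We call $q$ the \emph{source} and $q_j$ the
$j$-th \emph{target}. A run on $t$ gives every node a transition for its
symbol, such that the $j$-th target at a node is the source at its $j$-th
child. It is accepting if the source at the root is in $F$. Its value is the
largest value of the sequence of operations on a path from the root to a leaf.
We write $\sem{\autA}(t)$ for the least value of an accepting run on $t$, or
$\infty$ if there is none.
\end{defi}

Operations commute with maxima. So the value of a run can also be computed from
the leaves upwards, by applying the operation of each node to the maximum of
the vectors of its children (to zero at a leaf).

We use three abstractions of a sequence of operations. For the first, order the
actions by $\rOp<\nOp<\iOp$, and multiply them so that $\rOp$ is absorbing,
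$\nOp$ is neutral and $\iOp\iOp=\iOp$. Taken componentwise, this makes $O$ a
commutative monoid with a monotone product. The \emph{effect} of a sequence is
the product of its operations. It tells for each counter whether it is reset,
untouched, or incremented without being reset.

The second abstraction depends on a \emph{list} $\kappa=(c_1,\dots,c_d)$, by
which we mean an enumeration of $\Gamma$. Put $\kappa(\neu)=0$. For
$o\ne\neu$, let $j$ be the largest index with $o(c_j)\ne\nOp$, and put
$\kappa(o)=j$ if $o(c_j)=\iOp$ and $\kappa(o)=-j$ otherwise. We call
$\kappa(o)$ the \emph{priority} of $o$. For priorities $\alpha,\beta$, let
$\alpha\odot\beta$ be the one of larger absolute value, and the smaller one in
case of a tie.

\begin{lem}\label{lem:priority}
Let $\kappa$ be a list.
\begin{enumerate}[label=(\roman*)]
\item We have $\kappa(oo')=\kappa(o)\odot\kappa(o')$. Both $\kappa$ and $\odot$
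are monotone for the usual order of the integers.
\item A concatenation of $(K+1)^d$ sequences whose effects have positive
priority has value greater than $K$.
\end{enumerate}
\end{lem}
\begin{proof}
For (i), the equation and the monotonicity of $\kappa$ follow by looking at the
largest index at which $o$ or $o'$ is not $\nOp$. For fixed $\beta$, the map
$\alpha\mapsto\alpha\odot\beta$ equals $\beta$ on an interval containing
$\beta$ and is the identity elsewhere. So it is monotone.

For (ii), we show that a concatenation of value at most $K$ of factors with
priorities in $\{1,\dots,j\}$ has fewer than $(K+1)^j$ factors. This is clear
for $j=0$. Factors of priority $j$ increment $c_j$ and no factor resets it, so
there are at most $K$ of them. By induction the number of factors is at most
$K+(K+1)((K+1)^{j-1}-1)=(K+1)^j-1$.
\end{proof}

The third abstraction combines latest appearance records \cite{GH82} with the
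scoring function of \cite{CL08,Boj15}. Let $\kappa\cdot o$ be the list obtained
by moving the counters reset by $o$ to the front, keeping the order within both
groups. Fix a base $b\ge2$. Priorities act on $\nat$ by the monotone maps
\[
0\colon s\mapsto s,\qquad
j\colon s\mapsto(\lfloor s/b^{j-1}\rfloor+1)\,b^{j-1},\qquad
-j\colon s\mapsto\lfloor s/b^{j}\rfloor\,b^{j}\qquad(j\ge1).
\]
Fix a list $\kappa_0$. For a sequence $o_1\dots o_l$, put
$\kappa_i=\kappa_{i-1}\cdot o_i$. Its \emph{score} is obtained from $0$ by
applying $\kappa_0(o_1),\dots,\kappa_{l-1}(o_l)$ in this order. An infinite
sequence is \emph{fair} if every counter that is incremented infinitely often
is reset infinitely often.

\begin{lem}\label{lem:score}
A sequence of value less than $b$ has score less than $b^d$. An infinite
sequence is fair if all its prefixes have score less than $b^d$.
\end{lem}
\begin{proof}
For the first claim we maintain that the digit of weight $b^{j-1}$ is at most
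the value of the counter at position $j$ of the current list. A priority
$\pm j$ leaves the counters at positions above $j$ unchanged and in place, and
it clears the digits below the $j$-th. Priority $-j$ also clears the $j$-th
digit. Under priority $j$, the $j$-th counter stays in place and is incremented
together with its digit. Its value stays below $b$, so no carry occurs.

For the second claim, suppose that the sequence is not fair. From some point
on, the counters with finitely many resets are no longer reset and form a fixed
final segment of the list. Let $j$ be the largest absolute value of a priority
that occurs infinitely often. Position $j$ belongs to this segment. So
eventually $-j$ does not occur, while $j$ keeps occurring. Then
$\lfloor s/b^{j-1}\rfloor$ eventually never decreases, and it increases
infinitely often. The score $s$ is therefore unbounded.
\end{proof}

We also need two classical results. The first follows from the determinization
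of Büchi automata and the positional determinacy of parity games.

\begin{thm}[see \cite{Pit07,Zie98}]\label{thm:games}
Consider a game between Eve and Adam on a finite graph of size $g$. Suppose
that the infinite plays lost by Eve are recognized by a nondeterministic Büchi
automaton with $n$ states. Then the game is determined, and the winner can be
computed in time $(g2^n)^{n^{O(1)}}$. If Eve wins, she has a winning strategy
with $2^{n^{O(1)}}$ memory states.
\end{thm}

\begin{thm}[Factorization forests \cite{Sim90}]\label{thm:simon}
For every finite semigroup there is a number $H$ with the following property.
Every nonempty sequence of elements is the sequence of leaves of an ordered
tree of height at most $H$, in which every inner node is labeled by the product
of its children, and either has two children or has more than two children that
all carry the same idempotent.
\end{thm}

\section{Deciding Bounded Reachability}
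\label{sec:upper}

We first translate a system and its goal set into a cost tree automaton. We
then decide whether this automaton is bounded on $A$.

\subsection{Saturation with Effects}

As for ground tree transducers \cite{DT90}, it helps to split the rules. A
\emph{normal system} has a set $Q$ of additional constants, called states, and
rules of three kinds:
\[
\text{joins } a(q_1,\dots,q_k)\to q,\qquad
\text{forks } q\to a(q_1,\dots,q_k),\qquad
\text{steps } p\xrightarrow{o}q .
\]
Here $a\in\Sigma$ has rank $k\ge0$. Joins and forks use only the operation
$\neu$. The goal set is a set $F\subseteq Q$.

\begin{lem}\label{lem:normal}
From an \RGTRS{} and an automaton for $B$, one can compute in polynomial time a
normal system with the same function $\cost$ on trees over $\Sigma$.
\end{lem}
\begin{proof}
For every subtree $s=a(s_1,\dots,s_k)$ of a left-hand side, take a state $[s]$
and the join $a([s_1],\dots,[s_k])\to[s]$. For every rule $\rho=(u,v,f)$, take a
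state $[\rho,y]$ for each node $y$ of $v$, and a step with operation $\neu$ from
$[u]$ to the state of the root. If $y$ has label $a$ and children
$y_1,\dots,y_k$ with $k\ge1$, add the fork
$[\rho,y]\to a([\rho,y_1],\dots,[\rho,y_k])$. If $y$ is a leaf with label $a$,
add a step with operation $f(y)$ from $[\rho,y]$ to a new state $\hat a$, and
the fork $\hat a\to a$. Finally, add the bottom-up transitions of the automaton
for $B$ as joins, on separate states, and let $F$ be its accepting states.

Every original run to $B$ can be simulated at the same cost. Conversely,
consider a run of the normal system that ends in $F$. Applications at
incomparable positions commute, and exchanging them changes no vector. A state
$[s]$ can disappear only on the way to a step that leaves some $[u]$, so the
joins producing this $[u]$ can be postponed until just before that step. The
states $[\rho,y]$ and $\hat a$ occur in no join, so they must be expanded, and
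this can be done just after that step. The joins for $B$ can be postponed to
the end. The reordered run is the simulation of an original run.
\end{proof}

Fix a normal system. \emph{Excursions} describe its runs from one state to
another. Each has a nonempty set of \emph{lines}, which are the sequences of
operations along which a vector is passed on. They are defined inductively.
\begin{enumerate}[label=(E\arabic*)]
\item The empty run is an excursion from $p$ to $p$, with the empty line. A step
$p\xrightarrow{o}q$ is an excursion from $p$ to $q$, with the line $o$.
\item Excursions from $p$ to $s$ and from $s$ to $q$ compose to an excursion
from $p$ to $q$. Its lines are all concatenations of a line of the first with
a line of the second.
\item A fork $p\to a(p_1,\dots,p_k)$, excursions from each $p_j$ to $q_j$, and a
join $a(q_1,\dots,q_k)\to q$ form an excursion from $p$ to $q$. Its lines are
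those of the $k$ parts. For $k=0$ it has only the empty line.
\end{enumerate}
After a fork, the next rule applied at the root must be a join. So by induction
every run from $p$ to $q$ is an excursion, up to the order of applications at
incomparable positions. For the same reason, a run from $a(t_1,\dots,t_k)$ to
$q$ consists of runs from the $t_j$ to states, a join, and an excursion.

An excursion maps a vector $x$ to the maximum of the vectors $w(x)$ over its
lines $w$. All intermediate values arise from prefixes of lines. The
\emph{effect} of an excursion is the componentwise maximum of the effects of its
lines. In (E2) it is the product of the effects of the parts. In (E3) with
$k\ge1$ it is their maximum. The \emph{height} of an excursion is the largest
number of nodes on a branch of its derivation.

\begin{lem}\label{lem:short}
If there is an excursion from $p$ to $q$ of effect at most $o$, then there is
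one of height at most $h=(2d+1)|Q|^2$.
\end{lem}
\begin{proof}
Take such an excursion with a smallest derivation. We give every node of the
derivation a \emph{demand}, which is an operation that bounds its effect. The
root has demand $o$. In (E3) the parts inherit the demand. In (E2) we treat
each counter separately. If the demand is $\iOp$, both parts get $\iOp$.
Otherwise, if some part has effect $\rOp$, one such part gets $\rOp$ and the
other part gets $\iOp$. In the remaining case the demand and both effects are
$\nOp$, and both parts get $\nOp$.

In each case the product of the two new demands is at most the old one. So a
node meets its demand whenever its parts meet theirs. If two nodes on a branch
had the same end states and the same demand, we could replace the upper one by
the lower one, contrary to minimality. Along a branch, each component of the
demand can only move forward in the order $\nOp,\rOp,\iOp$. Hence a branch has
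at most $2d+1$ different demands.
\end{proof}

\begin{lem}\label{lem:saturation}
For every instance there are a cost tree automaton $\autA$ with $N^{O(1)}$
states and the same counters, and a number $L\le2^{N^{O(1)}}$, such that
\[
\sem{\autA}(t)\le\cost(t)\le L\,(\sem{\autA}(t)+2)\qquad\text{for all trees $t$ over $\Sigma$.}
\]
The automaton can be computed in time $(3^dN)^{O(1)}$. Whether a given tuple is
one of its transitions can be decided in space $N^{O(1)}$.
\end{lem}
\begin{proof}
Take $Q$ and $F$ from Lemma~\ref{lem:normal}. Let $(q,o,a,q_1,\dots,q_k)$ be a
transition if there are a join $a(q_1,\dots,q_k)\to p$ and an excursion from $p$
to $q$ of effect at most $o$. Consider the statement that there is an excursion
from $p$ to $q$ of effect at most $o$ and height at most $j$. The rules
(E1)--(E3) express it by such statements for $j-1$, and by
Lemma~\ref{lem:short} we need only $j\le h$. Tabulating this recursion gives the
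time bound. Evaluating it depth first gives the space bound.

A run of the system from $t$ to $F$ has a join and an excursion at every node of
$t$. Replacing the excursions by their effects gives an accepting run of
$\autA$. Applying the effect of an excursion to a vector gives at most the
result of the excursion itself. This proves the first inequality.

Conversely, take an accepting run of $\autA$ and realize its transitions by
excursions of height at most $h$. Their lines have length at most $L=2^h$. Fix
a counter. We claim that if the automaton computes the value $y$ at a node, then
the system has a value at most $L(y+1)$ after the excursion at that node. This
relation holds for the initial zeros and is preserved by maxima. A line that
resets the counter ends with a value at most $L$. A line that does not touch it
keeps its value, and then the automaton performs $\nOp$ or $\iOp$. Any other
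line adds at most $L$, and then the automaton performs $\iOp$. This proves the
claim. Inside an excursion a value grows by at most $L$, which gives the second
inequality.
\end{proof}

\subsection{The Boundedness Game}

The following game is a version for trees of the game in \cite{Boj15}, and its
analysis follows ideas of \cite{CL08}. Let $\autA$ be a cost tree automaton.
Let $\autB$ be an ordinary tree automaton for $A$, with transitions
$(z,a,z_1,\dots,z_k)$ and, without loss of generality, one root state $z_0$.

We first let $\autA$ keep track of the current list. The \emph{lifted
automaton} has the set $P$ of all pairs $(q,\kappa)$ as states. For every
transition $(q,o,a,q_1,\dots,q_k)$ of $\autA$ and every list $\kappa$, it has
the transition
\[
\bigl((q,\kappa),o,a,(q_1,\kappa\cdot o),\dots,(q_k,\kappa\cdot o)\bigr),
\]
whose priority is $\kappa(o)$. Its root states are $F\times\{\kappa_0\}$. Its
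accepting runs correspond to those of $\autA$ and have the same values.

Positions of the game are pairs $(X,z)$ with $X\subseteq P$. The play starts in
$(F\times\{\kappa_0\},z_0)$, and a round has three steps.
\begin{enumerate}
\item Adam chooses a transition $(z,a,z_1,\dots,z_k)$, and loses if there is
none. Let $D$ be the set of lifted transitions for $a$ with source in $X$. If
$k=0$, the play ends, and Eve wins if and only if $D\ne\emptyset$.
\item Adam assigns a direction from $\{1,\dots,k\}$ to every transition in $D$.
\item Eve chooses a direction $j$ and a set $E$ of transitions with direction
$j$. The next position is $(X',z_j)$, where $X'$ is the set of $j$-th targets
of $E$.
\end{enumerate}
A \emph{trace} takes one transition from each of Eve's sets, starting in the
first round, such that each source is the target of the previous transition in
the direction played. Eve wins an infinite play if the operations of every
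infinite trace form a fair sequence.

Let $M$ be the total size of the lifted automaton and $\autB$. The game graph
has size $2^{M^{O(1)}}$. A Büchi automaton with $O(|P|d)$ states can guess an
unfair trace, the counter concerned, and a point after its last reset. By
Theorem~\ref{thm:games}, the game can be solved in time $2^{M^{O(1)}}$.

\begin{lem}\label{lem:game}
Eve wins the game if and only if $\sem{\autA}$ is bounded on $A$. In this case
there is a bound of size $2^{M^{O(1)}}$.
\end{lem}
\begin{proof}
Let $\sigma$ be a winning strategy for Eve as in Theorem~\ref{thm:games}, and
let $G$ be the number of pairs of a position and a memory state. Every finite
trace of a play consistent with $\sigma$ has value at most $G|P|$. Otherwise
there are two rounds in which the trace increments the same counter, with no
reset of it in between, and which start with the same position, memory state
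and source. By repeating this part of the play, Adam creates an unfair trace.

Fix $t\in A$ and an accepting run of $\autB$ on $t$. Consider the partial plays
$\pi$ consistent with $\sigma$ in which Adam takes his transitions from this
run. Such a play leads to a node $y$ of $t$ and a set $X_\pi$. By induction from
the leaves we choose a state $p_\pi\in X_\pi$ and a lifted run from $p_\pi$ on
the subtree at $y$. Every path of this run, without its last transition, will
be the final part of a trace in a continuation of $\pi$ consistent with
$\sigma$.

At a leaf such a run exists because $\sigma$ wins. At an inner node, call
$\delta\in D$ \emph{good for $j$} if Adam has an assignment that $\sigma$
answers by some $(j,E)$ with $\delta\in E$, such that the $j$-th target of
$\delta$ is $p_{\pi'}$ for the resulting play $\pi'$. Suppose that no transition
is good for all directions. Then Adam can assign to each transition a direction
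for which it is not good. Let $(j,E)$ be the answer and $\pi'$ the resulting
play. The state $p_{\pi'}$ is the $j$-th target of some $\delta\in E$. So
$\delta$ is good for $j$, a contradiction. Hence some $\delta$ is good for all
directions. Let $p_\pi$ be its source, and attach below $\delta$ the runs chosen
for the corresponding plays $\pi'$. At the root we obtain an accepting run of
value at most $G|P|+1$.

Conversely, let $K\ge1$ bound $\sem{\autA}$ on $A$, and suppose that Adam has a
winning strategy. We use scores in base $b=K+1$. Let Eve store a score for each
state in $X$, initially $0$, and answer as follows once a direction $j$ is
given. Each transition with direction $j$ offers to its $j$-th target the
stored score of its source, updated by its priority. For each target Eve selects
one transition with the least offer. If this offer is below $b^d$, she puts the
transition into $E$ and stores the offer.

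Each state in $X$ is then reached by exactly one trace, and the stored score is
the score of this trace. By Lemma~\ref{lem:score}, Eve wins every infinite play
with such answers. So against Adam's strategy all these plays are finite,
whatever the directions. By König's lemma they form a finite tree, and Adam's
transitions label it as a tree $t\in A$.

Take an accepting lifted run on $t$ of value at most $K$. Walk down from the
root, always in the direction that Adam assigns to the transition of this run.
We claim that the state of the run stays in $X$, with a stored score at most the
score of the operations of the run so far. The induction step holds because
priorities act monotonically, and because the latter score is below $b^d$ by
Lemma~\ref{lem:score}. At the leaf we therefore have $D\ne\emptyset$. Eve wins
this play, a contradiction.
\end{proof}

The two constructions together give the extension of the theorem of Lang and
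Löding.

\begin{thm}\label{thm:main}
The bounded reachability problem for \RGTRS{} and regular sets $A$ and $B$ is
decidable. An instance of size $N$ with $d$ counters can be decided in time
$2^{(d!\,N)^{O(1)}}$. If $B$ is boundedly reachable from $A$, then it is so with
a bound of size $2^{(d!\,N)^{O(1)}}$.
\end{thm}
\begin{proof}
By Lemma~\ref{lem:saturation}, the function $\cost$ is bounded on $A$ if and
only if $\sem{\autA}$ is, and a bound for $\sem{\autA}$ gives one for $\cost$.
Apply Lemma~\ref{lem:game} with $M\le d!\,(3^dN)^{O(1)}=(d!\,N)^{O(1)}$.
\end{proof}

A maximum is the natural way to combine a resource such as elapsed time. For a
resource such as work, a sum is more appropriate. Call a counter \emph{additive}
if a rule takes the sum of its values over the leaves of the replaced subtree.

\begin{cor}\label{cor:sum}
For regular $A$ and $B$, bounded reachability remains in 2EXPTIME if some of
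the counters are additive.
\end{cor}
\begin{proof}
Extend the label of every leaf by the set of additive counters that are nonzero
there. Rules can maintain these sets. They are empty in $A$ and arbitrary in
$B$. Now combine all counters by maximum, but replace $\nOp$ by $\iOp$ for an
additive counter whenever it is nonzero at two or more leaves of the left-hand
side. The runs of the two systems correspond. Let $l$ bound the number of leaves
of a left-hand side. By induction on a run, a true value $x$ and its simulated
value $y$ satisfy $y\le x\le(l+1)^y-1$. Indeed, a sum with two nonzero terms
exceeds their maximum, and $l((l+1)^y-1)+1\le(l+1)^{y+1}-1$. So boundedness is
preserved. The new instance has exponential size and the same counters, and
Theorem~\ref{thm:main} applies.
\end{proof}

\section{A Matching Lower Bound}
\label{sec:lower}

The second exponential in Theorem~\ref{thm:main} comes from the number of
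counters. We now show that it cannot be avoided. We start from the usual
encoding of computations in exponential space.

Consider a ranked alphabet that contains unary \emph{bits} $(j,b)$ for
$1\le j\le m$ and $b\in\{0,1\}$. A \emph{block} is a tree in which bits occur
only in complete downward chains $(1,b_1)\dots(m,b_m)$, called
\emph{addresses}. A \emph{checker} is a nondeterministic finite automaton that
reads a path of its choice from the root and accepts by taking a final
transition. Some of its transitions \emph{mark} the bit they read. An accepting
run marks all or none of the bits of each address. It is \emph{uniform} if all
marked addresses spell the same word $b_1\dots b_m$.

\begin{lem}\label{lem:checker}
Given $m$ in unary and a checker $\autE$, it is 2EXPTIME-hard to decide whether
$\autE$ has a uniform accepting run on every block.
\end{lem}
\begin{proof}
A language in 2EXPTIME is accepted by an alternating Turing machine in space
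$2^m$, with $m$ polynomial in the length of the input \cite{CKS81}. Encode a
configuration as a chain of cells with addresses $0,\dots,2^m-1$. Each address
is followed by a symbol giving the contents of the tape cell and its two
neighbors, including state and head. After the configuration comes a symbol
that lists the transitions taken, with one child for each. It lists one
transition in an existential state, all applicable ones in a universal state,
and none in an accepting state.

The checker looks for a reason why a block does not encode an accepting
computation tree. With polynomially many states and no marks it can find a
wrong format, a wrong first or last address, a wrong bit in the successor of an
address, neighboring triples that do not overlap, a wrong initial
configuration, or a wrong list of transitions. It also accepts if it finds two
cells in consecutive configurations such that the second does not hold the
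content determined by the first triple and the transition. In this case it
marks their two addresses. The blocks without a uniform accepting run are then
exactly the encodings of accepting computation trees. As 2EXPTIME is closed
under complement, the lemma follows.
\end{proof}

Fix $m$ and $\autE$. An \emph{extended tree} is obtained from a block by giving
every bit two more children, its \emph{sides} $0$ and $1$. Each side is either a
new leaf $\stopL$ or again an extended tree. Side $e$ of the $j$-th bit of an
address $b_1\dots b_m$ has the \emph{name} $b_1\dots b_{j-1}e$. The set $A$ of
extended trees has an automaton of polynomial size.

We build a cost tree automaton $\autA$ with $\varepsilon$-moves and counters
$\gamma_{j,b}$ for $1\le j\le m$ and $b\in\{0,1\}$. It guesses a word
$u\in\{0,1\}^m$, records it by incrementing the counters $\gamma_{j,u_j}$, and
runs the checker. Marking a bit $(j,b)$ amounts to the claim $u_j=b$. The claim
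is tested in a side, where $\gamma_{j,b}$ is reset. After a true claim the
increment is gone. After a false claim it remains, and such increments can be
made to pile up.

The states are those of $\autE$, a state $\top$ that accepts every tree, and
states $S_{j,b}$, $C_{j,b}$, $W_{j,b}$, $W'_{j,b}$ (select, challenged, wait).
We describe the moves from the root downwards. Children that are not mentioned
receive $\top$, and only the $\varepsilon$-moves in (M1) and (M2) touch the
counters. The root states are $S_{1,0}$ and $S_{1,1}$.
\begin{enumerate}[label=(M\arabic*)]
\item $S_{j,b}$ can change to $W_{j,b}$. It can also increment $\gamma_{j,b}$ and
change to $S_{j+1,0}$ or $S_{j+1,1}$ if $j<m$, or to the initial state of
$\autE$ if $j=m$.
\item $C_{j,b}$ accepts $\stopL$. It can also reset $\gamma_{j,1-b}$ and all
$\gamma_{i,e}$ with $i>j$, and change to $S_{j,b}$. Apart from $\top$, no other
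state reads $\stopL$.
\item The checker runs inside the current block. When it marks a bit $(j,b)$, it
also sends $C_{j,1-b}$ to side $1-b$.
\item $W_{j,b}$ can move to any child inside the current block. At a bit $(i,e)$
it has one further option.
\begin{enumerate}[label=(\alph*)]
\item If $i>j$, it moves to either side as $W_{j,b}$.
\item If $i=j$, it moves to side $1-b$ as $S_{j,b}$.
\item If $i<j$, it sends $C_{i,e}$ to side $e$ and continues as $W'_{j,b}$. This
state descends to the $j$-th bit of the same address and there moves to
either side as $S_{j,b}$.
\end{enumerate}
\end{enumerate}
In the next two proofs the counters are evaluated from the root downwards.

\begin{lem}\label{lem:yes}
If $\autE$ has a uniform accepting run on every block, then $\sem{\autA}(T)\le1$
for all $T\in A$.
\end{lem}
\begin{proof}
For $u\in\{0,1\}^j$ with $1\le j\le m$, let $x_u$ be the vector that is $1$ on
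the counters $\gamma_{i,u_i}$ with $i<j$ and $0$ elsewhere. We say that $S_u$
\emph{accepts} $T$ if there is a run on $T$ that starts in $S_{j,u_j}$ with the
vector $x_u$ and keeps all values at most $1$. The same convention applies to
$W_u$. By (M1), $S_u$ accepts every tree that $W_u$, $S_{u0}$ or $S_{u1}$
accepts.

We prove by induction on $T$ that, for every $j\in\{1,\dots,m\}$, the tree $T$
is accepted by some $W_u$ with $|u|<j$ or by some $S_u$ with $|u|=j$. The case
$j=1$ is the lemma. By the previous remark, it suffices to find one accepting
$W_u$ of any length, or one accepting $S_u$ with $|u|=m$.

Call a side of the top block with name $w$ \emph{good} if it is $\stopL$ or is
accepted by $S_w$. Suppose first that all sides are good. Take a uniform
accepting run of $\autE$ on the top block, and let $u$ be its address, or any
word of length $m$ if nothing is marked. Start this run from $S_u$. A marked bit
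$(i,u_i)$ sends $C_{i,1-u_i}$ to the side named $w=u_1\dots u_{i-1}(1-u_i)$.
Either this side is $\stopL$, or (M2) produces exactly the state and vector of
$S_w$. So $S_u$ accepts $T$.

Otherwise, choose a side $T'$ that is not good and whose name $w$ has minimal
length $j$. Apply the induction hypothesis to $T'$ and $j$. If some $W_u$ with
$|u|<j$ accepts $T'$, then it accepts $T$ by (M4a). If not, some $S_u$ with
$|u|=j$ accepts $T'$, and $u\ne w$. Let $i$ be the first position where $u$ and
$w$ differ. If $i=j$, then $W_u$ accepts $T$ by (M4b). If $i<j$, then $W_u$
reaches $T'$ as $S_u$ by using (M4c) at the $i$-th bit of the address. This sends
$C_{i,w_i}$ to the side named $w'=w_1\dots w_i$, which is good by the minimality
of $j$. Either it is $\stopL$, or (M2) turns $x_u$ into $x_{w'}$ and the run of
$S_{w'}$ applies. So $W_u$ accepts $T$.
\end{proof}

\begin{lem}\label{lem:no}
If $\autE$ has no uniform accepting run on some block $D$, then $\sem{\autA}$ is
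unbounded on $A$.
\end{lem}
\begin{proof}
Let $K\ge1$. For every map $y$ from names to $\{0,\dots,K-1\}$ we define an
extended tree $T(y)$ with top block $D$. A side named $w$ is $\stopL$ if
$y(w)=K-1$. Otherwise it is $T(y^w)$, where $y^w$ is obtained from $y$ by adding
$1$ at $w$ and setting the entries of all longer names to $0$. The tuple of the
sums $\sum_{|v|=j}y(v)$ for $j=1,\dots,m$ is bounded and increases
lexicographically from $y$ to $y^w$. So these trees are finite.

Take an accepting run on $T(0)$. We follow a path of the run on which some
counter reaches $K$. The states with index $(j,b)$ have \emph{level} $j$, and
those of $\autE$ have level $m+1$. Suppose that the path is in the top block of
$T(y)$, in a state of level $j$ other than $C_{j,b}$. We keep a word $u$ of
length $\min(j,m)$ such that the following holds.
\begin{itemize}
\item $\gamma_{i,u_i}\ge y(u_1\dots u_i)+1$ for all $i<j$.
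\item If the state has index $(j,b)$, then $u_j=b$ and $\gamma_{j,b}\ge y(u)$.
\item If the state is $S_{j,b}$, then $y$ is $0$ on all names longer than $j$.
\end{itemize}
This holds at the root. It is preserved by (M1) if we append each newly selected
bit to $u$.

Whenever (M3) or (M4c) sends a state $C_{i,e}$ to a side whose name $w$ is a
prefix of $u$, we follow this state. Here $i=|w|<j$ and $e=u_i$, so
$\gamma_{i,e}\ge y(w)+1$. If the side is $\stopL$, this counter has reached $K$.
Otherwise the run applies the $\varepsilon$-move of (M2), which leaves
$\gamma_{1,u_1},\dots,\gamma_{i,u_i}$ unchanged. The invariant then holds for
$y^w$ and the word $w$.

In all other cases we follow the checker or the waiting state. Suppose that a
waiting state of level $j$ enters a side named $w$. In (M4a) we have $|w|>j$. In
(M4b) we have $|w|=j$ and $w_j\ne u_j$. In (M4c) we have $|w|=j$, and
$w_1\dots w_i$ is not a prefix of $u$, since otherwise we would have followed
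$C_{i,e}$. The side is not $\stopL$, because the run is accepting. In all three
cases $y^w$ agrees with $y$ on the prefixes of $u$, and it is $0$ on names longer
than $w$. So the invariant holds for $y^w$ and $u$.

The path is finite, and waiting states accept no leaf. If it does not end at
$\stopL$, it therefore ends with an accepting run of $\autE$ on $D$. This run is
not uniform, so it marks an address different from $u$. At the first position
$i$ of difference it sends $C_{i,u_i}$ to the side named $u_1\dots u_i$, and we
would have left the block there at the latest. Hence the path ends at $\stopL$,
and the run has value at least $K$.
\end{proof}

\begin{thm}\label{thm:complete}
The bounded reachability problem for \RGTRS, with $A$ and $B$ given by
nondeterministic tree automata, is 2EXPTIME-complete. For every fixed number of
counters it is EXPTIME-complete.
\end{thm}
\begin{proof}
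The upper bounds are in Theorem~\ref{thm:main}. For the first lower bound, turn
the states of $\autA$ into constants. A transition from $q$ over $a$ to
$q_1,\dots,q_k$ becomes the rule $a(q_1,\dots,q_k)\to q$ with operation $\neu$.
An $\varepsilon$-move from $q$ to $q'$ with operation $o$ becomes the rule
$q'\xrightarrow{o}q$. Let $B$ be the set of root states. Values are invariant
under reversal, so $\cost=\sem{\autA}$ on $A$. The instance has polynomial size,
and Lemmas~\ref{lem:checker}--\ref{lem:no} apply.

For the second lower bound, take no rules and let $A$ contain all trees. Bounded
reachability is then the universality of $B$, which is EXPTIME-hard
\cite{Sei90}.
\end{proof}

\section{The Complexity for Prefix Replacement Systems}
\label{sec:words}

We return to the sequential model of \cite{LL13}. Here the automaton $\autA$ of
Lemma~\ref{lem:saturation} can be read from the leaf to the root as a word
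automaton. We add an initial state $q_0$ from which the letter $\bot$ is read,
and we regard $A$ as a language of words that start with $\bot$. Let $Q$ be the
resulting set of states and $n=|Q|$. We first describe unboundedness in a monoid
whose elements have exponential size. We then show that small projections of
these elements suffice.

\subsection{Stabilization}

Let $\mathcal M$ consist of the subsets of $Q\times O\times Q$ that are upward
closed in the middle component, with the product
\[
xy=\{(p,o,q)\mid (p,o_1,s)\in x,\ (s,o_2,q)\in y,\ o_1o_2\le o
\text{ for some }s,o_1,o_2\}.
\]
For $Y\subseteq Q$ let $1_Y=\{(s,o,s)\mid s\in Y,\ o\ge\neu\}$. Then $1_Q$ is the
identity. Put $Z(x)=\{s\mid(s,\neu,s)\in x\}$. The \emph{stabilization} of an
idempotent $e$ is $e^\sharp=e\,1_{Z(e)}\,e$. The \emph{rank} $\rk(x)$ is the
least size of a set $Y$ such that $x=u\,1_Y\,v$ for some $u,v\in\mathcal M$.
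Clearly $\rk(x)\le n$ and $\rk(xy)\le\min(\rk(x),\rk(y))$.

\begin{lem}\label{lem:rank}
If $e$ is idempotent, then $e^\sharp=e$ or $\rk(e^\sharp)<\rk(e)$.
\end{lem}
\begin{proof}
Write $e=u\,1_Y\,v$ with $|Y|=\rk(e)$. Call $s\in Q$ and $y\in Y$ \emph{linked}
if there are $(s,g_1,y)\in u$ and $(y,g_2,s)\in v$ with $g_1g_2\le\neu$. Then
$Z(e)$ is the set of states $s$ that are linked to some $y$. Let $Y'$ be the set
of $y\in Y$ that are linked to some $s$. We claim that $e^\sharp=eu\,1_{Y'}\,ve$.

Let $s$ and $y$ be linked by $g_1,g_2$. If $(p,o_1,s)$ and $(s,o_2,q)$ are in
$e$, then $(p,o_1g_1,y)\in eu$ and $(y,g_2o_2,q)\in ve$. Conversely, if
$(p,o_1,y)\in eu$ and $(y,o_2,q)\in ve$, then $(p,o_1g_2,s)$ and $(s,g_1o_2,q)$
are in $ee=e$. In both cases the product of the two new operations is at most
$o_1o_2$, by commutativity. This proves the claim. If $Y'=Y$, it gives
$e^\sharp=eee=e$. Otherwise the rank decreases.
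\end{proof}

To keep track of $A$, we give every element a second component, a Boolean matrix
over the states of the automaton for $A$. This component is multiplied along
with the first. It has to be idempotent in an idempotent element, it is not
changed by stabilization, and it plays no role for the rank. The element of a
letter consists of the upward closure of its transitions in $\autA$ and of its
transition matrix for $A$.

Let $\clo$ be the closure of the elements of the letters under product and
stabilization. By Lemma~\ref{lem:rank} and induction, every $x\in\clo$ has an
expression in which stabilizations are nested at most $n-\rk(x)$ deep. Call $x$
a \emph{witness} if its Boolean matrix connects an initial state to a final
state, and $x$ contains no triple $(q_0,o,q)$ with $q\in F$. The next lemma
adapts the argument of \cite{Sim94,AKY08}.

\begin{lem}\label{lem:witness}
If $\clo$ contains no witness, then $\sem{\autA}$ is bounded on $A$.
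\end{lem}
\begin{proof}
A word $w$ \emph{$K$-realizes} $x$ if it has the Boolean matrix of $x$ and if,
for every $(p,o,q)\in x$, there is a path on $w$ from $p$ to $q$ of effect at
most $o$ and value at most $K$. A letter $1$-realizes its element. If $w$ and
$w'$ $K$-realize $x$ and $x'$, then $ww'$ $2K$-realizes $xx'$.

If $w_1,\dots,w_l$ with $l\ge2$ all $K$-realize an idempotent $e$, then
$w_1\dots w_l$ $4K$-realizes $e^\sharp$. To see this, go to a suitable state in
$Z(e)$ on $w_1$, take loops of effect at most $\neu$ on $w_2,\dots,w_{l-1}$, and
leave on $w_l$. Each loop resets every counter that it increments. So a factor
without a reset of a counter collects its increments from at most two loops and
from the two ends.

We show for $r=n,n-1,\dots,-1$ that there is a number $K$ with the following
property. Every nonempty word splits into pieces that $K$-realize elements of
$\clo$, where all these elements except possibly the last have rank at most $r$.
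For $r=n$ the letters are such pieces.

Assume the claim for $r\ge0$. Let $H$ be given by Theorem~\ref{thm:simon} for
$\clo$, and put $K'=4^HK$. Split a word as in the claim and set the last piece
aside. Call an interval of the other pieces \emph{low} if its concatenation
$K'$-realizes an element of $\clo$ of rank less than $r$. An interval that
contains no low interval $K'$-realizes the product of its elements. Indeed, by
induction a node of height $g$ in its factorization tree $4^gK$-realizes its
label. At a node with idempotent children $e$ we first get this for $e^\sharp$,
and then $e^\sharp=e$ by Lemma~\ref{lem:rank}, since the node is not low.

Now repeatedly cut off the shortest prefix that contains a low interval. It
consists of a possibly empty part without low intervals, followed by a low
interval. So it $2K'$-realizes an element of $\clo$ of rank less than $r$. The
remainder, together with the piece set aside, $2K'$-realizes an element of
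$\clo$. This proves the claim for $r-1$.

For $r=-1$ there is only one piece. So every $w\in A$ $K$-realizes an element of
$\clo$. This element is not a witness, and hence $\sem{\autA}(w)\le K$.
\end{proof}

\subsection{Projections to Priorities}

For a list $\kappa$ and $x\in\mathcal M$, define a $Q\times Q$ matrix by
\[
\kappa(x)[p,q]=\min\{\kappa(o)\mid(p,o,q)\in x\},\qquad\min\emptyset=\infty .
\]
We multiply such matrices with $\min$ as the sum and $\odot$ as the product,
where $\infty$ is absorbing. By Lemma~\ref{lem:priority}(i),
$\kappa(xy)=\kappa(x)\kappa(y)$. The matrix $\kappa(1_Y)$ does not depend on
$\kappa$, and we denote it by $1_Y$ as well. The next lemma says that one list
per state is enough to compute a stabilization.

\begin{lem}\label{lem:lists}
Let $e\in\mathcal M$ be idempotent and $s\in Q$. There is a list $\lambda$ such
that $s\in Z(e)$ if and only if $\lambda(e)[s,s]\le0$.
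\end{lem}
\begin{proof}
If $s\in Z(e)$, every list works. Otherwise the set
$E=\{o\mid(s,o,s)\in e\}$ is closed under products, and each of its elements
increments some counter. If $E$ is not empty, the product of all its elements
increments a counter $c$. So no element of $E$ resets $c$. Put $c$ at the
highest free position of $\lambda$, and remove from $E$ the elements that
increment $c$. The remaining set has the same two properties, and its elements
do not touch $c$. Repeat this until the set is empty, and fill the other
positions arbitrarily. Every element of the original set now has positive
priority.
\end{proof}

Let $V$ be a set of lists. A \emph{$V$-element} $x$ consists of a matrix
$x_\kappa$ for each $\kappa\in V$ and of a Boolean matrix. Products are taken
componentwise. Every element of $\clo$ projects to a $V$-element, and projection
respects products.

For $h\ge0$ we define a set $\clo(V,h)$ of $V$-elements. It is the closure under
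products of the projections of the letters and, if $h>0$, of all elements
obtained as follows.
\begin{enumerate}
\item Choose a list $\lambda_s$ for each $s\in Q$, and let
$V'=V\cup\{\lambda_s\mid s\in Q\}$.
\item Choose an idempotent $e\in\clo(V',h-1)$, and let
$Z=\{s\mid e_{\lambda_s}[s,s]\le0\}$.
\item Take the matrices $e_\kappa 1_Z e_\kappa$ for $\kappa\in V$, together with
the Boolean matrix of $e$.
\end{enumerate}

\begin{lem}\label{lem:views}
The function $\sem{\autA}$ is unbounded on $A$ if and only if there is an
$x\in\clo(\{\kappa_0\},n)$ whose Boolean matrix connects an initial state to a
final state and which satisfies $x_{\kappa_0}[q_0,q]=\infty$ for all $q\in F$.
\end{lem}
\begin{proof}
If $\sem{\autA}$ is unbounded on $A$, then by Lemma~\ref{lem:witness} there is a
witness in $\clo$. It has an expression of nesting depth at most $n$. By
induction on expressions, an element of nesting depth at most $h$ projects into
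$\clo(V,h)$ for every $V$. In the case of a stabilization we choose the lists
$\lambda_s$ by Lemma~\ref{lem:lists}, so that $Z=Z(e)$. The projection of the
witness is the required element.

For the converse we prove the following by induction. For all $x\in\clo(V,h)$
and $K\in\nat$ there is a word $w$ with the Boolean matrix of $x$, such that
every path on $w$ from $p$ to $q$ of value at most $K$ and effect $o$ satisfies
$\kappa(o)\ge x_\kappa[p,q]$ for all $\kappa\in V$. For the element in the
statement, this gives $w\in A$ with $\sem{\autA}(w)>K$.

The claim is clear for letters, and for products it follows from
Lemma~\ref{lem:priority}(i). Let $x$ be obtained from an idempotent $e$ by the
three steps above, and let $w$ be a word for $e$ and $K$. All positive powers of
$w$ are then words for $e$ and $K$ too. Consider a path of value at most $K$ on
$w^l$, where $l=n(K+1)^d+2$. Some state $s$ occurs more than $(K+1)^d$ times at
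the $l-1$ borders between copies of $w$. If $s\notin Z$, the effects of all
loops between these occurrences have positive priority for $\lambda_s$. This
contradicts Lemma~\ref{lem:priority}(ii). So $s\in Z$, and splitting the path at
$s$ gives $\kappa(o)\ge(e_\kappa1_Ze_\kappa)[p,q]$. Hence $w^l$ is a word for
$x$.
\end{proof}

\begin{thm}\label{thm:pspace}
The bounded reachability problem for \RPRS, with $A$ and $B$ given by
nondeterministic automata and the counters as part of the input, is
PSPACE-complete.
\end{thm}
\begin{proof}
The projections of the letters can be computed in polynomial space, by running
through $O$ and using the test of Lemma~\ref{lem:saturation}. An element of
$\clo(V,h)$ can be guessed factor by factor, storing only the product so far. A
factor obtained from an idempotent requires one recursive call with $h-1$.
Starting from $(\{\kappa_0\},n)$, the recursion has depth at most $n$, and every
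set $V$ has at most $n^2+1$ lists. So the condition of Lemma~\ref{lem:views} can
be checked in nondeterministic polynomial space, and Savitch's theorem gives
the upper bound.

For a system without rules, with $A$ the set of all words, the problem is the
universality of $B$. This is PSPACE-hard \cite{MS72}.
\end{proof}

\section{The Bounded Reachability Problem with a Shared Counter}
\label{sec:shared}

There is a second natural way to carry the model of \cite{LL13} over to trees.
In a system with a \emph{shared counter}, every rule has one action from
$\{\iOp,\rOp,\nOp\}$. The cost of a run is the value of the sequence of these
actions, in the order in which the rules are applied. On unary trees this is
again an \RPRS. On other trees, a reset in one thread can pay for increments in
another. We use this to compare numbers up to a constant factor, which turns
out to be enough to simulate a counter machine.

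\begin{thm}\label{thm:shared}
Bounded reachability between regular sets is undecidable for ground tree
replacement systems with one shared counter. This holds even if every tree
reachable from $A$ has exactly two leaves and $B$ consists of two trees.
\end{thm}
\begin{proof}
We reduce from the halting problem for machines with two registers that start at
zero \cite{Min67}. For each register, a transition has an update in
$\{-1,0,1\}$ and may have a test $=0$ or $>0$. The update $-1$ occurs only
together with the test $>0$.

\emph{Constraints.} Consider a path of $T$ transitions from the initial state to
the halting state in the control graph. We use positive integer variables $U$
and $Z$ and, for each register, variables $x_j,y_j$ for $0\le j\le T$. If
$\delta_j$ is the update of this register in the $j$-th transition, we require
\begin{gather*}
x_0>Z>y_0,\qquad x_j>x_{j-1}U^{\delta_j},\qquad y_{j-1}U^{\delta_j}>y_j,\\
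ZU>x_{j-1}\ \text{ if the $j$-th test is $=0$},\qquad
y_{j-1}>Z\ \text{ if the $j$-th test is $>0$}.
\end{gather*}
Let $v_j=\delta_1+\dots+\delta_j$. The constraints imply $x_j>ZU^{v_j}>y_j$. So a
test $=0$ gives $U>U^{v_{j-1}}$ and hence $v_{j-1}\le0$. A test $>0$ gives
$U^{v_{j-1}}>1$ and hence $v_{j-1}\ge1$. As decrements are guarded, all $v_j$ are
nonnegative. Thus the constraints are solvable only if the path is a halting
computation.

\emph{Code words.} A \emph{box} is a word $P\in(a^+b)^+$. Let $\len(P)$ be its
number of letters $a$ and $\num(P)$ its number of letters $b$. Its \emph{rows}
are the maximal factors in $a^+$. A variable is represented by a box $P$ and has
the value $\len(P)$. After multiplying by $U$ where $\delta_j=-1$, each
constraint has the form $\alpha>\beta$, $\alpha>\beta\beta'$ or
$\alpha\alpha'>\beta$. For each constraint of the last two forms we take a new
box $P$ and replace the constraint by
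\begin{align*}
&\alpha>\len(P),\quad\num(P)>\beta,\quad\row(P)>\beta',\qquad\text{or by}\\
&\alpha>\num(P),\quad\alpha'>\row(P),\quad\len(P)>\beta,
\end{align*}
respectively. An inequality with $\row(P)$ stands for one inequality for the
length of each row. The new inequalities imply the old constraint. We call all
resulting inequalities \emph{comparisons}. Each has the form $I>R$, where $I$
and $R$ are positive counts of letters in two different boxes.

A \emph{code word} consists of boxes for $U$ and $Z$, followed by segments
$0,\dots,T$ for a path as above. Segment $j$ holds the $j$-th transition (for
$j\ge1$), the boxes for $x_j$ and $y_j$, and the new boxes for the constraints of
this transition. Each box is preceded by a letter that names its role. The code
words form a regular language. If the machine does not halt, every code word has
a comparison with $I\le R$.

If the machine halts, then for every $\nu\ge2$ there is a code word with
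$I\ge\nu R$ in all comparisons. To see this, take the halting computation and
give $U$, $Z$, $x_j$, $y_j$ the exponents
\[
1,\qquad 2,\qquad 2+v_j+\tfrac{j+1}{T+2},\qquad 2+v_j-\tfrac{j+1}{T+2}.
\]
These are positive, and they satisfy all constraints strictly when products are
read as sums. For a new box, give $\num$ and $\row$ positive rational exponents
slightly above those of $\beta,\beta'$ in the first case, and slightly below
those of $\alpha,\alpha'$ in the second. Give $\len$ their sum. All comparisons
then hold strictly between the exponents. Multiply the exponents by a common
denominator, and realize an exponent $e$ by the number $\nu^e$, using rows of
equal length.

\emph{The system.} A comparison involves only $U$, $Z$ and two consecutive
segments. So there is a nondeterministic finite automaton whose accepting runs
on a code word select one comparison, and for which every comparison can be
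selected. It outputs $\iOp$ on each letter counted by $I$, $\rOp$ on each letter
counted by $R$, and $\nOp$ elsewhere. The two boxes are different, so up to
letters $\nOp$ the output is $\iOp^I\rOp^R$ or $\rOp^R\iOp^I$. Accordingly the
automaton accepts in the state $q_{\iOp\rOp}$ or $q_{\rOp\iOp}$.

Let $A$ consist of the trees $f(t,h)$, where $h$ is a constant and $t$ is a code
word written as a unary chain above the initial state of this automaton. The
transitions become rules $c(q)\to q'$, with their outputs as actions. For
$oo'\in\{\iOp\rOp,\rOp\iOp\}$, the second thread has the rules
\[
h\xrightarrow{\nOp}h_{oo'},\qquad
h_{oo'}\xrightarrow{o'}g(h_{oo'}),\qquad
h_{oo'}\xrightarrow{\nOp}h'_{oo'},\qquad
g(h'_{oo'})\xrightarrow{o}h'_{oo'} .
\]
Let $B$ consist of the two trees $f(q_{oo'},h'_{oo'})$. Up to letters $\nOp$, the
action sequences of runs to $B$ are exactly the interleavings of $\iOp^I\rOp^R$
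with some $\rOp^l\iOp^l$, or of $\rOp^R\iOp^I$ with some $\iOp^l\rOp^l$,
according to the selected comparison.

If $I\le R$, choose $l=I$ and let each increment be preceded by a reset of the
other thread. This run has cost $1$. So if the machine does not halt, $B$ is
boundedly reachable from $A$.

Conversely, consider a run of cost $k$. The increments of one thread are
separated only by resets of the other thread. Hence $I\le k(l+1)$ and
$l\le k(R+1)$, which gives $I\le(2k^2+k)R$. If the machine halts, the code words
above force $2k^2+k\ge\nu$ for arbitrarily large $\nu$. So $B$ is not boundedly
reachable from $A$.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

For regular sets of configurations, the decidability theorem of Lang and Löding
extends from prefix replacement to ground tree replacement when the counters are
local to the threads. It fails when one counter is shared. With joins by maximum
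and sets given by nondeterministic automata, the problem is PSPACE-complete on
words, EXPTIME-complete on trees with a fixed number of counters, and
2EXPTIME-complete on trees in general.

Several questions remain. We have treated bounded reachability only, and not the
quantitative first-order logic of \cite{LL13}, whose evaluation on \RGTRS{} would
be a natural next step. Our reduction for additive counters is exponential, and
it does not settle their complexity when the number of counters is fixed.
Finally, the proof of Theorem~\ref{thm:shared} lets both threads reset the shared
counter. We do not know what happens if only one designated thread may do so.

\end{document}
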